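# Underwriter: A Preemptive Insurance Scheme with Tight Ratio Θ(ε⁻ᵈ) at Speed 1+ε for Depth-d Jobs with Boundedly Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An analytics job that spans data centers and edge clusters can be insured against slow slots by running copies of its tasks in several places. Wang, Qian and Lu proposed the online scheme PingAn for this purpose. They stated that at speed $1+\varepsilon$ it is $O(1/(\varepsilon^2+\varepsilon))$-competitive for total flowtime, although their calculation ends with a bound of order at least $1/\varepsilon^2$. We determine the best possible dependence on $\varepsilon$ in the model of that calculation. In this model a task advances at the expected rate of its fastest copy, slots can be reassigned freely, progress is never lost, and gate bandwidth limits do not bind.

Suppose that each job is revealed in full on arrival, has at most $n$ tasks, and has precedence chains of at most $d$ tasks. On arbitrarily heterogeneous slots of speed $1+\varepsilon$, our scheme Underwriter is $11nd(1+1/\varepsilon)^d$-competitive for weighted flowtime. For $d=1$ it is $n(1+2/\varepsilon)$-competitive. We also show that for each fixed $d$, every randomized online algorithm has ratio $\Omega(\varepsilon^{-d})$, even on unweighted chains. Thus the optimal ratio for fixed $n\ge d$ is $\Theta(\varepsilon^{-d})$ as $\varepsilon\to0$, and no algorithm achieves the ratio stated for PingAn once $d\ge2$.

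## 1 Introduction

Data produced at the edge of a network is often analyzed close to where it is stored. The speed of a task then depends on the cluster that runs it and on the links over which it fetches its input. It also fluctuates. Running several copies insures the task against a slow slot, but occupies slots that other jobs need. An online scheduler must decide which copies are worth this cost without knowing the future jobs.

Wang, Qian and Lu [1] formulated this insurance problem for jobs with arbitrary precedence constraints. Their main theorem states that PingAn is $(1+\varepsilon)$-speed $O(1/(\varepsilon^2+\varepsilon))$-competitive, where we read their $o(\cdot)$ as $O(\cdot)$. The ratio at the end of their proof is

$$\frac{\alpha(1+\varepsilon)+C}{\varepsilon\,(\alpha(1+\varepsilon)-1)}. \tag{1}$$

Here $C$ is introduced as a copy count of the optimal schedule and is used to bound the number of tasks in a job. The parameter $\alpha\in(1/(1+\varepsilon),1]$ is the fraction of its best rate that a running task is guaranteed. Even for $\alpha=1$, expression (1) exceeds $C/\varepsilon^2$.

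That proof also takes all slots to be occupied by tasks that run at nearly their best rate. This cannot be ensured on heterogeneous clusters, since the tasks suited to a slot may be absent or waiting for predecessors. It therefore leaves open what an online scheme can guarantee.

We answer this question in the preemptive expected-rate model of Section 3. The answer is governed by the *depth* $d$, the largest number of tasks on a precedence chain. Each level of depth costs one factor of $1/\varepsilon$.

Our scheme has two parts. A *planner* ignores precedence and maintains a price for every slot at every future time. It inserts a new task using only increases of bids and deadlines, so prices never fall. This lets it bound the flowtime directly, without the extra factor $1/\varepsilon$ that is lost by passing through fractional flowtime. An *executor* then replays the plan in windows that respect precedence.

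Our contributions, all in this model and at speed $1+\varepsilon$, are as follows.

- **An upper bound under arbitrary heterogeneity.** For jobs that are revealed on arrival and have at most $n$ tasks, Underwriter has ratio $n(1+2/\varepsilon)$ at depth one and $11nd(1+1/\varepsilon)^d$ at depth $d$. These bounds allow weights and do not involve $\alpha$, the number of slots or the number of copies.
- **A matching lower bound.** For $\varepsilon\le1/(96d)$, every randomized algorithm has ratio at least $(96d\varepsilon)^{-d}/(9d)$ on chains of at most $d$ tasks. The ratio stated in [1] is thus impossible at depth two, and (1) is impossible at depth three.
- **Two variants.** If tasks are revealed only when they become ready, and $n$ is known, we obtain ratio $(30n/\varepsilon^2)^d$ for $\varepsilon\le1$. If jobs are revealed on arrival and slot sets of equal size give rates within a factor $\alpha>1/(1+\varepsilon)$, we remove both $C$ and a factor $1/\varepsilon$ from (1), at every depth.

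The bounds are tight in $\varepsilon$ for fixed $n$ and $d$. We do not claim that the factors depending on $n$ and $d$ are optimal.

## 2 Related Work

**Cloning and parallel jobs on identical machines:** Xu and Lau [2] give a $(1+\varepsilon)$-speed $O(1/\varepsilon^2)$ bound for cloning within one cluster, and the analysis of PingAn builds on theirs. Xu, de Veciana, Lau and Zhou [3] obtain $O(1/\varepsilon)$ for single-task jobs on statistically identical machines with bounded peak rate. They also replace random service by its mean. An algorithm is *scalable* if it has a constant ratio at speed $1+\varepsilon$ for each fixed $\varepsilon>0$. Scalable algorithms are known for speed-up curves [4] and for precedence graphs [5, 6]. In all these works the slots are interchangeable, whereas ours are not.

**Independent jobs on heterogeneous resources:** Anand, Garg and Kumar [7] obtain ratio $O(1/\varepsilon)$ on unrelated machines, where a job uses one machine at a time. Chen, Im and Petety [8] obtain $O(1/\varepsilon^2)$ under substitutes conditions, which cover certain jobs that use many heterogeneous resources at once. For support-submodular rate polytopes, Jäger, Lindermayr and Zondervan obtain $O(1/\varepsilon)$ at speed $2+\varepsilon$ [9] and $O(1/\varepsilon^2)$ at speed $1+\varepsilon$ [10]. Their algorithms do not need job sizes. Our planner uses the sizes and attains $1+2/\varepsilon$ at speed $1+\varepsilon$ for all fractionally subadditive rates on slots.

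Several ingredients of the planner appear in this literature. Greedy insertion followed by an averaging argument over the optimal schedule is the dual fitting of [7]; see also the outside options of [10]. Our invariant (W) certifies the covering condition of [9, 10], and [9] also constructs prices backwards along a completion order. Our addition is a pair of repair steps that keep bids and deadlines monotone together, with no multiplicative loss.

**Multi-stage jobs on heterogeneous resources:** Moseley, Dasgupta, Kumar and Sarlós [11] give a scalable algorithm for jobs with one map task and one reduce task on unrelated machines, with a higher power of $1/\varepsilon$ than ours. Our executor follows their idea of simulating the stages without precedence and combining the results. Im and Moseley [12] obtain $O(1/\varepsilon^7)$ at speed $2+\varepsilon$ for jobs routed through a tree to unrelated machines. We know of no earlier result that determines the exponent of $1/\varepsilon$ at every depth. Our lower bound starts from a familiar device, an unpredictable choice of machine followed by a stream of small jobs, as in Garg and Kumar [13]. We amplify the resulting delay at each level.

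## 3 System Model and Insurance Problem

### 3.1 Slots and Jobs

Let $\mathcal M$ be the set of all $m$ slots of all clusters. Finitely many jobs arrive over time. Job $J$ has an arrival time $a_J$, a weight $w_J>0$ and a partially ordered set of at most $n$ tasks. Task $i$ has datasize $D_i>0$.

An unfinished task is *ready* when its job has arrived and its predecessors are complete. Its *level* is the largest number of tasks on a precedence chain ending in it. All levels are at most $d$. Except in Theorem 6, the scheduler learns all data of a job on arrival, including the rate functions defined next.

### 3.2 The Effect of Copies on Execution

Let $V_{ik}\ge0$ be the random speed of a copy of task $i$ on slot $k$, with finite mean. In [1] it is the minimum of a processing speed and a transfer speed. With copies on the slots of $S$, the task has rate

$$r_i(S)=\mathbb E\Big[\max_{k\in S}V_{ik}\Big],\qquad r_i(\emptyset)=0. \tag{2}$$

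The speeds may be correlated in any way. We assume $r_i(\mathcal M)>0$.

For a vector $c$, write $c(T)=\sum_{k\in T}c_k$. A function $r$ is *fractionally subadditive*, or XOS, if every set $S$ has a *supporting vector*. This is a vector $c\ge0$ that vanishes outside $S$ and satisfies

$$c(S)=r(S),\qquad c(T)\le r(T)\quad\text{for all }T\subseteq\mathcal M. \tag{3}$$

This class contains every monotone submodular function with $r(\emptyset)=0$ [14]. It contains (2) by Proposition 1 below. Our upper bounds hold for all XOS rates, and our lower bound uses only rates of the form (2).

### 3.3 Formulation

A schedule of speed $s$ gives task $i$ a set $S_i(t)$ of slots at time $t$. Let $f_i$ be the completion time of task $i$, and let $F_J=\max_{i\in J}f_i-a_J$ be the flowtime of job $J$. The problem is

$$
\begin{aligned}
\min\quad&\sum_J w_JF_J\\
\text{s.t.}\quad&S_i(t)\cap S_j(t)=\emptyset&&\text{for }i\ne j,\\
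&S_i(t)=\emptyset&&\text{unless $i$ is ready at }t,\\
&\int_0^{f_i}s\,r_i(S_i(t))\,dt=D_i&&\text{for all }i.
\end{aligned}
$$

Let OPT be the infimum of this cost at speed 1. An online algorithm is $s$-speed $\kappa$-competitive if its expected cost at speed $s$ is at most $\kappa\cdot\mathrm{OPT}$ on every fixed input.

This is the continuous model in which PingAn is analyzed, with weights added. Progress equals the expected rate, and preemption and migration are free. The system description in [1] also includes cluster failures and shared gate bandwidth limits. Its analysis excludes the former and does not account for the latter. We omit both.

**The difficulty of the problem:** A task spread over many slots can lose some of them to later arrivals. Making up this work displaces further tasks, and the whole cascade must be paid for. Precedence adds a second effect, because a short delay can make a task miss the only period in which its slot is free.

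## 4 Underwriter Insurance

### 4.1 Algorithm Design

**The planner.** The planner receives independent tasks, each with an arrival time $a_i$ and a weight $w_i$. It runs at a speed $s>1$. For each task it stores a fixed supporting vector $c_i$, a multiplier $\lambda_i$ and a deadline $C_i$. The *bid* of task $i$ on slot $k$ is $\lambda_ic_{ik}$.

At the current time $\tau$, a task is *open* if $C_i>\tau$. The *price* of slot $k$ at a time $t\ge\tau$ is

$$\beta_k(t)=\max\{\lambda_ic_{ik}:C_i>t\}, \tag{4}$$

where an empty maximum is zero. Prices of past times are never revised. We write $\beta(S,t)=\sum_{k\in S}\beta_k(t)$.

The sets below consist of finitely many intervals for each slot, and $|\cdot|$ denotes total length. The planner maintains two invariants.

- **(T) Timetable.** The tasks own pairwise disjoint sets $X_i\subseteq\mathcal M\times[a_i,C_i)$. Task $i$ is *credited* with work at rate $s\,c_{ik}$ while it owns slot $k$. Its total credit is $D_i$.
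- **(W) Weight cover.** The open tasks own pairwise disjoint sets $Y_i\subseteq\{(k,y):0\le y<\lambda_ic_{ik}\}$ with $|Y_i|=w_i$.

By (3), real progress is at least the credited work. Hence (T) guarantees completion by the deadlines. Slot time reserved for a task that finishes early is left idle. Invariant (W) guarantees that the total price is at least the total weight of the open tasks.

Between arrivals the planner follows its timetable. It handles arrivals one at a time by Algorithm 1.

> **Algorithm 1: Insuring a task $j$ that arrives at time $\tau$.**
>
> **Step 1 (quote).** Choose a time $t_0\ge\tau$ and a set $S$ with $r_j(S)>0$ that minimize
> $$w_j(t_0-\tau)+\frac{D_j}{s}\cdot\frac{w_j+\beta(S,t_0)}{r_j(S)}. \tag{5}$$
> Call the minimum the *premium* $\pi_j$. Let $c_j$ be a supporting vector of $r_j$ at $S$. Set $C_j=t_0$, $\lambda_j=0$ and $X_j=Y_j=\emptyset$. Let $\mathcal A$ consist of $j$ and the open tasks.
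>
> **Step 2 (raise bids).** Order $\mathcal A$ by nonincreasing deadline, with $j$ first among the tasks of deadline $t_0$. Process the tasks in this order. At the turn of $i$, let $b_k$ be the largest current bid on $k$ of a task before $i$, or zero if there is none. Choose the least $\lambda'\ge\lambda_i$ for which
> $$Z_i=\{(k,y):\max(b_k,\lambda_ic_{ik})\le y<\lambda'c_{ik}\}$$
> has length $w_i-|Y_i|$. Add $Z_i$ to $Y_i$, remove it from the other cover sets, and set $\lambda_i=\lambda'$.
>
> **Step 3 (extend deadlines).** Let $\beta'$ be the prices after Step 2. Rebuild the timetable by sweeping $t$ forward from $\tau$. Call $i\in\mathcal A$ *overdue* at $t$ if $t\ge C_i$ and its credit before $t$ in the rebuilt timetable is less than $D_i$. If the largest overdue bid on slot $k$ exceeds $\beta'_k(t)$, its bidder *seizes* $(k,t)$, with ties broken in a fixed order. Otherwise $(k,t)$ stays with its old owner, if any. After the sweep, replace each $C_i$ by the first time $t\ge C_i$ at which $i$ is not overdue.

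The minimum in (5) is attained with $t_0$ equal to $\tau$ or to an existing deadline. We place no limit on computation time. If there are a fixed number of clusters, each with interchangeable slots, the choice of $S$ reduces to enumerating polynomially many vectors of copy counts.

**The executor.** Underwriter submits every task of job $J$ to the planner at time $a_J$, with weight $w_J$. If $d=1$, it runs the planner at speed $1+\varepsilon$ and follows the timetable. If $d\ge2$, it uses Algorithm 2.

> **Algorithm 2: Respecting precedence at speed $s=1+\varepsilon$.**
>
> Simulate the planner at speed $s_0=1+\varepsilon/d$, and put $\rho=s/(s-s_0)$.
>
> A *piece* is a set $X$ of times at which the simulation runs one task on one slot, together with numbers $u$ and $g>0$ such that $X\subseteq[u,u+g]$. It demands $(s_0/s)|X|$ units of real time on that slot within the *window* $[u+g,\ u+\rho g]$. Pieces are created as follows.
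>
> 1. For a task $i$ of level 1, cut its simulated execution on each slot into intervals. End an interval when the simulation stops running $i$ there, or when its length reaches $D_i/(\rho s_0r_i(\mathcal M))$. Each interval $[u,u+g)$ is a piece.
> 2. Let $a_J+G_J$ be the largest final deadline of a task of $J$ in the simulation. For each task of $J$ of level $\ell\ge2$, its entire simulated execution on a slot is one piece, with $u=a_J$ and $g=2\rho^{\ell-2}G_J$.
>
> Each slot serves its pieces by preemptive earliest deadline first (EDF).

The number $G_J$ is known at time $a_J+G_J$. Every piece is therefore known when its window starts, and the algorithm is online.

### 4.2 Analysis of Underwriter

We first show that insured tasks have supporting vectors.

**Proposition 1.** *Every rate function of the form (2) is XOS.*

*Proof.* See Appendix A.1. ∎

The next proposition accounts for the cascades in Steps 2 and 3.

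**Proposition 2.** *Run the planner at speed $s>1$ on any finite sequence of independent tasks with XOS rates. Invariants (T) and (W) hold after each insertion, and no insertion lowers any price. For the final deadlines and prices, the area $B=\sum_k\int_0^\infty\beta_k(t)\,dt$ satisfies*

$$\sum_iw_i(C_i-a_i)\le B\le\sum_i\pi_i, \tag{6}$$

*and $B\le\frac{s+1}{s-1}\,\mathrm{OPT}$.*

*Proof.* See Appendix A.2. ∎

Combining it with the executor gives the upper bound.

**Theorem 3.** *Let $\varepsilon>0$. Suppose that jobs are revealed on arrival and have XOS rates, at most $n$ tasks and depth at most $d$. Given $d$, Underwriter at speed $1+\varepsilon$ has competitive ratio at most*

$$n\Big(1+\frac2\varepsilon\Big)\quad\text{if }d=1,\qquad\qquad 11\,nd\Big(1+\frac1\varepsilon\Big)^d\quad\text{if }d\ge2.$$

*If $d$ is unknown, Algorithm 2 with $s_0=1+\varepsilon/2$ has ratio at most $2n(1+4/\varepsilon)(2+2/\varepsilon)^{d-1}$.*

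*Proof.* See Appendix A.3. ∎

The exponent $d$ cannot be reduced.

**Theorem 4.** *Let $d\ge1$ and $0<\varepsilon\le1/(96d)$. Every randomized online algorithm of speed $1+\varepsilon$ has competitive ratio at least*

$$\frac1{9d}\Big(\frac1{96\,d\,\varepsilon}\Big)^d.$$

*This holds with unit weights, chains of at most $d$ tasks, and deterministic speeds $V_{ik}\in\{0,1\}$. The number of slots depends only on $d$ and $\varepsilon$.*

*Proof.* See Appendix A.4. ∎

**Corollary 5.** *Fix $n\ge d\ge1$ and allow any number of slots. For jobs revealed on arrival, with rates (2), at most $n$ tasks and depth at most $d$, the optimal ratio at speed $1+\varepsilon$ is $\Theta(\varepsilon^{-d})$ as $\varepsilon\to0$. This holds with or without weights, and with or without randomization.*

In the instances of Theorem 4, every usable slot gives a task its best rate, and extra copies are useless. So (1) would apply with $\alpha=1$ and $C\le d$, which the theorem rules out for $d\ge3$. The comparison schedule in the proof never preempts, so this conclusion does not depend on allowing the optimum to preempt.

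PingAn looks only at the current stage of a job. For bounded $n$, the planner remains scalable under a similar restriction.

**Theorem 6.** *Let $0<\varepsilon\le1$. Suppose that jobs have XOS rates, depth at most $d$ and at most $n$ tasks, where $n$ is known. Suppose that the datasize, rate function and level of a task are revealed only when it becomes ready. Then there is a deterministic $(1+\varepsilon)$-speed $(30n/\varepsilon^2)^d$-competitive algorithm.*

*Proof.* See Appendix A.5. ∎

Finally, the dependence on depth disappears when slots are nearly alike. Call the rates *$\alpha$-uniform* if $r_i(S)\ge\alpha\,r_i(S')$ for all tasks $i$ and all sets with $|S|=|S'|$. For $\alpha>1/(1+\varepsilon)$, every slot then passes the rate threshold used by PingAn. A highest-density-first rule with the same averaging argument gives the following counterpart of (1).

**Theorem 7.** *Suppose that jobs are revealed on arrival and have $\alpha$-uniform XOS rates, where $\alpha$ is known and $\sigma=\alpha(1+\varepsilon)>1$. Then there is a deterministic $(1+\varepsilon)$-speed $\frac{\sigma+2}{\sigma-1}$-competitive algorithm, for any number of tasks and any depth.*

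*Proof.* See Appendix A.6. ∎

## 5 Conclusion

In the preemptive expected-rate model, jobs of fixed depth $d$ with boundedly many tasks, revealed on arrival, have optimal competitive ratio $\Theta(\varepsilon^{-d})$ at speed $1+\varepsilon$. Choosing copies on heterogeneous slots costs one factor of $1/\varepsilon$, and each further level of precedence costs another. Our bounds do not settle the joint dependence on $n$ and $d$, or the exponent when tasks are revealed only as they become ready. They do not cover binding gate limits or failures that erase progress.

## Appendix A

In each upper bound we fix an arbitrary feasible schedule of speed 1, called the *comparison schedule*. Its slot sets are $S_i^*(t)$, its flowtimes carry a star, and its cost is $\Sigma^*$. Taking the infimum over such schedules replaces $\Sigma^*$ by OPT.

### A.1 Proof of Proposition 1

Drop the task index. For $S=\emptyset$ take $c=0$. Otherwise let $k^*$ be the random slot that maximizes $V_k$ over $S$, with ties broken in a fixed order. Put $c_k=\mathbb E[V_k\mathbf 1\{k^*=k\}]$. Then $c$ vanishes outside $S$, and $c(S)=r(S)$. For every $T$,

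$$c(T)=\mathbb E\big[V_{k^*}\mathbf 1\{k^*\in T\}\big]\le r(T).\qquad∎$$

### A.2 Proof of Proposition 2

Assume that the invariants hold before task $j$ arrives. We follow the area under the prices through Algorithm 1. Step 1 changes no price, since $\lambda_j=0$.

**Step 2 restores (W).** Before its turn, a task can only lose points of its cover set, so $w_i-|Y_i|\ge0$. The length of $Z_i$ is continuous and nondecreasing in $\lambda'$. It is zero at $\lambda'=\lambda_i$, and it is unbounded because $c_i\ne0$. Hence the required $\lambda'$ exists.

The set $Z_i$ lies above the old bids of $i$ and the current bids of all earlier tasks. It is therefore disjoint from $Y_i$ and from their cover sets. Consequently, owned points pass only from later tasks to earlier ones, and $|Y_i|=w_i$ from the turn of $i$ onward. This restores (W) for all of $\mathcal A$. In particular, every $\lambda_i$ is now positive.

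**The multiplier of the new task.** The tasks before $j$ are exactly those with $C_i>t_0$. By induction along the order, each of them has lost nothing, keeps its multiplier and takes nothing. Thus $b_k=\beta_k(t_0)$ at the turn of $j$. Its new multiplier satisfies

$$w_j=\sum_k\big(\lambda_jc_{jk}-\beta_k(t_0)\big)^+\ge\lambda_jr_j(S)-\beta(S,t_0). \tag{7}$$

**The cost of Step 2.** Bids only rise, so no price falls. Prices at times $t\ge t_0$ are unchanged, because they depend only on tasks before $j$.

Fix $t\in[\tau,t_0)$. The set $P=\{i\in\mathcal A:C_i>t\}$ is a prefix of the order and contains $j$. Let

$$U=\{(k,y):0\le y<\beta_k(t)\},\qquad U'=\{(k,y):0\le y<\beta'_k(t)\}$$

be the regions under the bids of $P$ before and after the step. Let $Y$ and $Y'$ be the unions of the cover sets of $P$ before and after the step.

We have $Y\subseteq U$. We also have $Y\subseteq Y'$, because points pass only to earlier tasks. Moreover $|Y'|-|Y|=w_j$.

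Take a point of $U'\setminus U$, and let $i$ be the first task of $P$ whose new bid exceeds its height. The point lies in $Z_i$, and no later task takes it. Hence $U'\setminus U\subseteq Y'\setminus Y$, which gives

$$\sum_k\big(\beta'_k(t)-\beta_k(t)\big)\le w_j.$$

Step 2 therefore adds at most $w_j(t_0-\tau)$ to the area.

**Step 3 restores (T).** The assignment in the sweep changes only at an endpoint of an old timetable interval, at a deadline, or when an overdue task reaches full credit. There are finitely many such events. After the last deadline, $\beta'$ is zero, and each overdue task has a positive bid on some slot. From then on, as long as overdue tasks remain, one of them earns credit at a rate bounded away from zero. So the sweep ends.

Before $C_i$, task $i$ can only lose slot time, so its credit at $C_i$ is at most $D_i$. It is then overdue until its credit is exactly $D_i$, and that moment is its new deadline. This proves (T). Bids and cover sets do not change, so (W) still holds.

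**The cost of Step 3.** A task has new deadline greater than $t$ exactly when its previous deadline was greater than $t$ or it is overdue at $t$. Thus the new price $\beta''_k(t)$ is the larger of $\beta'_k(t)$ and the largest overdue bid on $k$. No price falls, and prices rise only at seized points.

At a seized point, $\beta''_k(t)$ equals the bid of the new owner. If there was an old owner, its deadline exceeded $t$, so its bid is at most $\beta'_k(t)$.

Let $\mathrm{gain}_i$ and $\mathrm{loss}_i$ be the integrals of $c_{ik}$ over the points that $i$ seizes and loses. Each old task has the same total credit as before, so $\mathrm{gain}_i=\mathrm{loss}_i$ for $i\ne j$. For the new task, $\mathrm{gain}_j=D_j/s$ and $\mathrm{loss}_j=0$. Therefore

$$\sum_k\int_\tau^\infty(\beta''_k-\beta'_k)\,dt\le\sum_{i\in\mathcal A}\lambda_i(\mathrm{gain}_i-\mathrm{loss}_i)=\frac{\lambda_jD_j}{s}.$$

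By (7), Steps 2 and 3 together add at most $\pi_j$ to the area. Summing over arrivals gives $B\le\sum_j\pi_j<\infty$.

**The area covers the flowtime.** Fix $t$, and consider the state after all arrivals up to time $t$. The prices at $t$ are final in this state. A deadline that is at most $t$ is also final, since its task is never open again.

Hence every task with $a_i\le t$ and final deadline greater than $t$ has deadline greater than $t$ in this state. The cover sets of these tasks are disjoint and lie under the prices at $t$. Their total weight is thus at most $\sum_k\beta_k(t)$. Integrating over $t$ completes the proof of (6).

**Comparison with the optimum.** Let $\beta$ now denote the final prices. They are at least the prices that $j$ saw on arrival. Let $t\in[a_j,a_j+F_j^*]$. Using $t$ and $S_j^*(t)$ in (5), and multiplying by $r_j(S_j^*(t))/D_j$, gives

$$\pi_j\frac{r_j(S_j^*(t))}{D_j}\le w_jF_j^*\frac{r_j(S_j^*(t))}{D_j}+\frac{w_j+\beta(S_j^*(t),t)}{s}.$$

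This inequality also holds when the rate is zero. The multiplying factor integrates to 1, so

$$\pi_j\le\Big(1+\frac1s\Big)w_jF_j^*+\frac1s\int\beta(S_j^*(t),t)\,dt.$$

The sets $S_j^*(t)$ are disjoint at each time. Summing over $j$ and using (6) gives $B\le(1+1/s)\Sigma^*+B/s$. Hence $B\le\frac{s+1}{s-1}\Sigma^*$. ∎

### A.3 Proof of Theorem 3

We use the following classical fact [15]. On one slot, preemptive EDF serves finitely many demands within their windows if, for every interval, the demands with windows inside that interval sum to at most its length.

**Lemma 8.** *Let $\rho>1$. Let $X_p\subseteq[u_p,u_p+g_p]$ be finitely many pairwise disjoint measurable sets, with $g_p>0$. On one slot, EDF gives each $p$ a total time of $(1-1/\rho)|X_p|$ within $[u_p+g_p,\ u_p+\rho g_p]$.*

*Proof.* Suppose that the window of $p$ lies in $[x,y]$. Then $(\rho-1)g_p\le y-x$ and $u_p\ge x-g_p$. Hence

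$$X_p\subseteq\Big[x-\frac{y-x}{\rho-1},\ y\Big].$$

This interval has length $(y-x)/(1-1/\rho)$. The sets $X_p$ are disjoint, so the corresponding demands sum to at most $y-x$. ∎

The comparison schedule is feasible for the independent tasks submitted to the planner. On that instance it costs at most $n\Sigma^*$. If the planner has speed $s_0$, Proposition 2 gives

$$\sum_Jw_JG_J\le\frac{s_0+1}{s_0-1}\,n\,\Sigma^*. \tag{8}$$

For $d=1$ we have $s_0=1+\varepsilon$ and $F_J\le G_J$. This proves the first bound.

Now consider Algorithm 2. Since $1-1/\rho=s_0/s$, Lemma 8 shows that every piece is served within its window.

Suppose that the predecessors of task $i$ are complete before its windows start. Whenever a set $T$ of slots serves its pieces, the task, if unfinished, advances at rate $s\,r_i(T)\ge s\,c_i(T)$. A piece $X$ on slot $k$ therefore contributes at least $s_0c_{ik}|X|$, its simulated credit. The slots need not be synchronized. By (T), the task is complete when its last window ends.

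We claim that all tasks of $J$ of level at most $\ell$ are complete by time $a_J+2\rho^{\ell-1}G_J$.

For a task $i$ of level 1, invariant (T) gives $G_J\ge D_i/(s_0r_i(\mathcal M))$. Each of its pieces thus has $\rho g\le G_J$ and $u\le a_J+G_J$. Its window ends by $a_J+2G_J$.

For $\ell\ge2$, the windows start at $a_J+2\rho^{\ell-2}G_J$, when all lower levels are complete by induction. They end at $a_J+2\rho^{\ell-1}G_J$. This proves the claim.

By (8), the competitive ratio is at most $2\rho^{d-1}n(s_0+1)/(s_0-1)$. For $s_0=1+\varepsilon/d$ and $d\ge2$,

$$\rho^{d-1}=\Big(\frac d{d-1}\Big)^{d-1}\Big(1+\frac1\varepsilon\Big)^{d-1}\le e\Big(1+\frac1\varepsilon\Big)^{d-1},\qquad\frac{s_0+1}{s_0-1}\le2d\Big(1+\frac1\varepsilon\Big).$$

Since $4e<11$, the second bound follows. For $s_0=1+\varepsilon/2$ we have $\rho=2+2/\varepsilon$ and $(s_0+1)/(s_0-1)=1+4/\varepsilon$. This gives the last bound. ∎

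### A.4 Proof of Theorem 4

Put

$$L=\Big\lfloor\frac1{48d\varepsilon}\Big\rfloor,\qquad N=L^{d-1},\qquad\Delta_\ell=3L^\ell,\qquad\eta=3L\varepsilon,\qquad H=2N+d+\Delta_d.$$

Then $L\ge2$, $L\ge1/(96d\varepsilon)$ and $\eta\le1/(16d)$. Every task will have speed 1 on its *allowed* slots and speed 0 elsewhere.

**Slots.** There are $N$ rounds $q=0,\dots,N-1$. Round $q$ has three slots $u_q,v_q,z_q$. For each $\ell=2,\dots,d$, divide the rounds into blocks of $L^{\ell-1}$ consecutive rounds, and give each block its own *level-$\ell$ slot*. Let $m$ be the total number of slots, and put $K=mH$.

**Chains.** At time $2q$, two batches of $K$ jobs each arrive. Each job is a chain of $d$ tasks of size $1/K$. The first tasks of one batch are allowed on $\{u_q,z_q\}$, and those of the other batch on $\{v_q,z_q\}$. We call $u_q$ and $v_q$ the *private* slots of the batches. For $\ell\ge2$, the $\ell$-th task is allowed only on the level-$\ell$ slot of the block containing $q$.

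**The comparison schedule.** In each round, an independent fair coin selects one batch as *urgent*. The coin is not shown to the algorithm.

The comparison schedule runs the first tasks of the urgent batch on $z_q$ during $[2q,2q+1)$. It runs those of the other batch on that batch's private slot during $[2q+1,2q+2)$. It runs each further level of a batch in the next unit interval.

Consider a level-$\ell$ block whose first round arrives at time $T$. Its batches use distinct unit intervals on the level-$\ell$ slot. Whatever the coins, these intervals make up

$$[T+\ell-1,\ E),\qquad E=T+2L^{\ell-1}+\ell-1. \tag{9}$$

So the schedule is feasible, and each chain has flowtime at most $d+1$.

**Fillers.** Choose $\delta$ so that $1/\delta$ is an integer and $\eta^2/(8\delta)\ge NK\Delta_d$. Take any slot and any interval $[t,t+1)\subseteq[0,H)$, with $t$ an integer, in which the schedule above leaves that slot idle. At each of the times $t,t+\delta,\dots,t+1-\delta$, release a *filler*: a single task of size $\delta$ that is allowed only on this slot. We say that the slot is *filled* during the interval.

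The comparison schedule runs each filler on arrival. The fillers cost at most $mH=K$ in total. Hence, for all outcomes of the coins,

$$\mathrm{OPT}\le2NK(d+1)+K\le5dNK. \tag{10}$$

**The algorithm's guess.** Let $x_q$ be $1+\varepsilon$ times the time that the algorithm gives to the urgent batch on $z_q$ during $[2q,2q+1)$. The coin of round $q$ affects no arrival before time $2q+1$. Therefore

$$\mathbb E[x_q]\le\frac{1+\varepsilon}2. \tag{11}$$

We show that in every execution the algorithm's cost satisfies

$$\mathrm{ALG}\ge K\Delta_d\sum_q\Big(\frac34-x_q\Big). \tag{12}$$

Suppose first that the unfinished filler work of some slot exceeds $\eta$ at some time. The speed is at most 2, so at least $\eta/2$ of this work remains throughout the next $\eta/4$ time units. It belongs to at least $\eta/(2\delta)$ jobs. Thus $\mathrm{ALG}\ge\eta^2/(8\delta)\ge NK\Delta_d$, which implies (12).

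Assume from now on that this never happens. Consider an interval of length $\Delta$, with integer endpoints, throughout which a slot is filled. The algorithm performs at least $\Delta-\eta$ filler work on that slot in the interval. The slot can therefore contribute at most

$$\varepsilon\Delta+\eta \tag{13}$$

work to chains in the interval.

Call a chain of round $q$ *$\ell$-late* if its $\ell$-th task is unfinished at time $2q+\Delta_\ell$.

**The first level.** The private slot of the urgent batch is filled throughout $[0,H)$, and $z_q$ is filled throughout $[2q+1,H)$. By (13), the first tasks of this batch receive at most

$$x_q+2(\varepsilon\Delta_1+\eta)=x_q+4\eta$$

work by time $2q+\Delta_1$. So at least $K\sum_q(1-x_q-4\eta)$ chains are 1-late.

**The later levels.** Fix $\ell\ge2$ and a level-$\ell$ block, with $T$ and $E$ as in (9). Consider a chain of round $q$ in this block that is $(\ell-1)$-late but not $\ell$-late. Since $L^{\ell-1}\ge\ell-1$, its $\ell$-th task becomes ready after time

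$$2q+\Delta_{\ell-1}\ge T+3L^{\ell-1}\ge E.$$

This task finishes by $2q+\Delta_\ell\le E+\Delta_\ell\le H$. It is thus processed entirely within $[E,E+\Delta_\ell]$, when its slot is filled. By (13), the block has at most

$$K(\varepsilon\Delta_\ell+\eta)=K\eta\,(L^{\ell-1}+1)\le2K\eta L^{\ell-1}$$

such chains. Over all level-$\ell$ blocks there are at most $2\eta NK$.

Subtract these losses for $\ell=2,\dots,d$. At least $K\sum_q\big(1-x_q-(2d+2)\eta\big)$ chains are $d$-late, and each has flowtime at least $\Delta_d$. Since $(2d+2)\eta\le4d\eta\le1/4$, inequality (12) follows.

**The ratio.** By (11) and (12),

$$\mathbb E[\mathrm{ALG}]\ge NK\Delta_d\Big(\frac14-\frac\varepsilon2\Big)\ge\frac{NK\Delta_d}5.$$

For some fixed outcome of the coins, the same bound holds in expectation over the algorithm's own randomness. By (10), the ratio on that input is at least $3L^d/(25d)\ge(96d\varepsilon)^{-d}/(9d)$. ∎

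### A.5 Proof of Theorem 6

Put $s=1+\varepsilon$ and $\gamma=\varepsilon^2/(30n)$. Run the planner at speed $s$ and follow its timetable. When a level-$\ell$ task $i$ of job $J$ becomes ready, submit it with weight $w_i=\gamma^\ell w_J$. Let $a_i$ be this time. Inequality (6) applies to the resulting sequence of tasks.

Let $Z_{J,\ell}$ be the largest final value of $C_i-a_i$ among the level-$\ell$ tasks of $J$, or zero if there are none. By induction, all tasks of $J$ of level at most $\ell$ are complete by time $a_J+\sum_{h\le\ell}Z_{J,h}$. Put $Q=\sum_Jw_J\sum_h\gamma^hZ_{J,h}$. Then

$$\mathrm{ALG}\le\gamma^{-d}Q,\qquad Q\le B. \tag{14}$$

For a level-$\ell$ task $i$ of $J$, define

$$g_i=F_J^*+\sum_{h<\ell}Z_{J,h},\qquad t_i=a_J+\rho g_i,\qquad\text{where }\rho=2+2/\varepsilon.$$

The comparison schedule runs $i$ within $[a_J,a_J+g_i]$, and $a_i\le a_J+g_i$. Let $T_{ik}$ be the time for which it gives slot $k$ to $i$.

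Let $p_{ik}$ be the price of slot $k$ at time $t_i$, as seen when $i$ is submitted. At that moment, the prices (4) are nonincreasing in $t$ on $[a_i,\infty)$. Later insertions only raise them. Hence $p_{ik}$ is at most the final price $\beta_k(t)$ for every $t\in[a_J+g_i,t_i]$.

Apply Lemma 8 to the comparison schedule on slot $k$. It provides disjoint sets of times, of lengths $(1-1/\rho)T_{ik}$, inside these windows. Therefore

$$\Big(1-\frac1\rho\Big)\sum_iT_{ik}p_{ik}\le\int\beta_k(t)\,dt. \tag{15}$$

Now use the fixed time $t_i$ and the set $S_i^*(t)$ in (5), and average over $t$ as in Appendix A.2. Since $t_i-a_i\le\rho g_i$ and $F_J^*\le g_i$, we get

$$\pi_i\le(\rho+1)w_ig_i+\frac1s\sum_kT_{ik}p_{ik}.$$

We have $s(1-1/\rho)=1+\varepsilon/2$. Summing over $i$ and using (6) and (15) gives

$$B\le(\rho+1)\sum_iw_ig_i+\frac B{1+\varepsilon/2},\qquad\text{so}\qquad B\le\frac{15}{\varepsilon^2}\sum_iw_ig_i.$$

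Since $\gamma^\ell\le\gamma^{h+1}$ for $0\le h<\ell$,

$$w_ig_i\le\gamma w_J\Big(F_J^*+\sum_h\gamma^hZ_{J,h}\Big).$$

Each job has at most $n$ tasks, so $\sum_iw_ig_i\le n\gamma(\Sigma^*+Q)$. It follows that $Q\le B\le(\Sigma^*+Q)/2$. Thus $Q\le\Sigma^*$, and (14) proves the theorem. ∎

### A.6 Proof of Theorem 7

Let $h_i(x)=\max_{|S|=x}r_i(S)$. Keeping the $y$ largest coordinates of a supporting vector shows that $h_i(y)\ge(y/x)h_i(x)$ for $1\le y\le x$. In particular, $h_i(x)>0$ for $x\ge1$.

**Profiles.** A *profile* of a job consists of numbers $\theta_{ix}\ge0$, for $1\le x\le m$, such that $\sum_x\theta_{ix}h_i(x)=D_i$ for each of its tasks $i$. Its *volume* is $P=\frac1m\sum_{i,x}x\theta_{ix}$. Its *span* $\Lambda$ is the length of a longest precedence chain when task $i$ has length $\sum_x\theta_{ix}$.

Under a profile, task $i$ is run as a sequence of segments, one for each $x$ with $\theta_{ix}>0$. That segment requests $x$ slots and consists of $x\theta_{ix}$ units. While it holds $y\le x$ slots, we count units at rate $\sigma y$.

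The real progress is at rate at least $\sigma h_i(y)\ge\sigma y\,h_i(x)/x$. So the task is complete once all its units are counted. The algorithm treats it as unfinished until then. Let $W(t)$ be the total weight of jobs alive in this sense, and put $A=\int W(t)\,dt\ge\mathrm{ALG}$.

**The algorithm.** Let $P_I$ be the remaining volume of an alive job $I$. When $J$ arrives, choose a profile that minimizes

$$w_J(P+\Lambda)+\sum_{I\ne J\text{ alive}}\min(w_IP,\ w_JP_I). \tag{16}$$

The profiles form a compact set, so the minimum exists. Call it $\pi_J$, and call the chosen span $\Lambda_J$. At each arrival, sort the alive jobs by nonincreasing $w_I/P_I$. At all times, meet the requests of ready tasks in this order of jobs until the slots run out. The last request served may be met only in part.

**The potential.** Let $\Phi=\sum_IP_IW_I$, where $W_I$ is the total weight of $I$ and the alive jobs after it. In any order,

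$$\Phi\ge\sum_Iw_IP_I+\sum_{\{I,I'\}}\min(w_IP_{I'},\ w_{I'}P_I),$$

where the second sum is over pairs of distinct alive jobs. Equality holds in the sorted order. Thus the arrival of $J$ raises $\Phi$ by at most $\pi_J-w_J\Lambda_J$. Completions do not raise $\Phi$.

Let $R(t)$ be the weight of the alive jobs whose requests are all met. If some request is not met, all slots go to the first job with an unmet request and to the jobs before it. Each of these jobs has $W_I\ge W(t)-R(t)$, and their total volume falls at rate $\sigma$. Hence

$$\frac{d\Phi}{dt}\le-\sigma\big(W(t)-R(t)\big).$$

This also holds when all requests are met, since the right side is then zero.

While all requests of $J$ are met, its remaining span falls at rate $\sigma$. The remaining span never rises, so this happens for at most $\Lambda_J/\sigma$ time. Hence $\sigma\int R\,dt\le\sum_Jw_J\Lambda_J$. The potential starts and ends at zero, and integration gives

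$$\sigma A\le\sum_J\pi_J. \tag{17}$$

**Comparison with the optimum.** Let $\theta_{ix}$ be the time for which the comparison schedule gives task $i$ exactly $x$ slots. This is a profile of $J$, with volume $P^*\le F_J^*$ and span at most $F_J^*$.

Fix $t\in[a_J,a_J+F_J^*]$, and consider the other jobs alive at the arrival of $J$. Those that the algorithm finishes by $t$ had total remaining volume at most $\sigma F_J^*$. The rest have total weight at most $W(t)$. Evaluating (16) at this profile gives

$$\pi_J\le(\sigma+2)w_JF_J^*+P^*W(t).$$

Let $\mu_J(t)$ be the fraction of all slots that the comparison schedule gives to $J$. Then $\int\mu_J\,dt=P^*$ and $\sum_J\mu_J(t)\le1$. Average the last inequality with density $\mu_J(t)/P^*$ and sum over $J$. This yields

$$\sum_J\pi_J\le(\sigma+2)\Sigma^*+A.$$

Together with (17), we obtain $\mathrm{ALG}\le A\le\frac{\sigma+2}{\sigma-1}\Sigma^*$. ∎
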